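\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Route to a Data Dividend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley and Owen values divide the profit from a decision among those who supplied the data behind it. Bax showed that both can be computed in polynomial time for frequency-based decisions and for majority votes among $k$ nearest neighbors, using a separate derivation for each of the four cases. We give a shorter proof. A telescoping identity writes the value of a nearest-neighbor vote as a linear combination of frequency-based values, and one generating function handles those. The same identity yields Bax's explicit formulas and his $O(n \log n)$ bound for all $n$ nearest-neighbor Shapley values.
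\end{abstract}

\section{Introduction}
An organization that profits from pooled data may wish to pay each contributor according to what their data added. Shapley values \cite{shapley} define such a payment for a single example, and Owen values \cite{owen} define one when examples are contributed in groups. Both average over exponentially many orderings, so the definitions alone give no practical way to compute the payments.

Bax \cite{bax} solved this problem for two kinds of binary decision: those that depend only on the label counts in a fixed bin, and those made by a majority of the $k$ nearest neighbors. His main result is that, for both kinds, Shapley and Owen values have explicit formulas that can be evaluated in time polynomial in the number $n$ of examples, however large $k$ and the number of groups may be. For nearest neighbors, all $n$ Shapley values take $O(n)$ time after sorting. This paper reproves all of that.

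The original proof has nine lemmas. Three count permutations and two give recurrences over groups. The other four analyze, once for each value, how a new example can create a vote or replace a voter. The analyses of weighted votes by Wang, Mittal, and Jia \cite{wang} and by Lyu and Peng \cite{lyu} start from the same two cases, and they treat Shapley values but not Owen values. The recursion of Jia et al.\ \cite{jia} scores the fraction of correct neighbors rather than the outcome of their vote.

We show that polynomial time for nearest neighbors needs no analysis of permutations beyond the one for bins. The value of a vote is a linear combination of $n+1$ frequency-based values, whose bins are balls around the query (Lemma \ref{reduce}). Linearity then settles Shapley and Owen values together. We have not seen this reduction elsewhere, though its ingredients are old. A best-of-$(2r-1)$ contest is a race to $r$ wins, a fact long known for nearest-neighbor rules \cite[Chapter 7]{fukunaga}. Telescoping over nested sets is how Littlechild and Owen \cite{airport} divide the cost of a runway, and for $k=1$ our identity is essentially theirs. The generating function is the standard one for voting power \cite{mann}, which has also been applied to Owen values \cite{alonso} and to classifier ensembles \cite{sarpe}.

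Section \ref{review} recalls the two values, and Section \ref{perm} gives the generating function. Section \ref{freq} applies it to bins. Section \ref{knn} reduces nearest neighbors to bins, then reads off the explicit formulas and the linear time bound. Section \ref{discussion} considers the scope of the reduction.

\section{Review: The Two Values} \label{review}
Index the in-sample examples by $[n] = \{1, \ldots, n\}$, with binary labels $y_1, \ldots, y_n$. Fix an out-of-sample input $x$ with label $y$. A set of examples has \emph{counts} $(a,b)$ if $a$ of them have label $y$ and $b$ do not. Write $I(\cdot)$ for the indicator of a condition.

A \emph{game} $v$ assigns a number $v(S)$ to each $S \subseteq [n]$, such as the profit from deciding about $x$ using only $S$. Both values pay example $i$ the expectation of
$$ \Delta_i v(S) = v(S \cup \{i\}) - v(S), $$
where $S$ is the set of examples before $i$ in a random ordering. For the \emph{Shapley value}, the ordering is uniform, and so by symmetry is the ordering it induces on any subset. For the \emph{Owen value}, the examples are partitioned into coalitions $C_1, \ldots, C_m$. The coalitions are ordered uniformly, and the members of each are ordered uniformly and independently. We number the coalitions so that $i \in C_m$.

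Both values are linear in $v$. Payments for whole coalitions, or for several inputs $x$, are found by addition. We measure time in arithmetic operations. All probabilities below have denominators dividing $(n!)^2$, so the bit complexity is also polynomial for rational profits.

\section{One Lemma on Permutations} \label{perm}
Let $[t^c]$ extract the coefficient of $t^c$ from a polynomial.

\begin{lemma} \label{count}
Let $T_1, \ldots, T_s$ be disjoint, possibly empty, sets of examples, where $T_h$ has counts $(a_h,b_h)$. In a uniform ordering of these $s$ sets, the probability that the union of those before $T_s$ has counts $(a,b)$ is the coefficient of $X^a Y^b$ in
\begin{equation} \label{gf}
\sum_{c=0}^{s-1} \frac{1}{s} \binom{s-1}{c}^{-1} [t^c] \prod_{h=1}^{s-1} \left(1 + t X^{a_h} Y^{b_h}\right).
\end{equation}
This polynomial can be computed in $O(s^2 n^2)$ time.
\end{lemma}

\begin{proof}
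With probability $1/s$, exactly $c$ sets precede $T_s$, and then all $\binom{s-1}{c}$ choices of them are equally likely. The expanded product has one term $t^c X^a Y^b$ for each choice of $c$ sets whose union has counts $(a,b)$. To compute it, multiply in one factor at a time. Each step shifts and adds a table of $O(s n^2)$ coefficients.
\end{proof}

If $T_1, \ldots, T_{s-1}$ are single examples, with total counts $(\alpha,\beta)$, then the product is $(1+tX)^\alpha (1+tY)^\beta$. So the probability is
\begin{equation} \label{single}
q_{\alpha,\beta}(a,b) = \frac{1}{\alpha+\beta+1} \binom{\alpha+\beta}{a+b}^{-1} \binom{\alpha}{a} \binom{\beta}{b}
\end{equation}
for $0 \leq a \leq \alpha$ and $0 \leq b \leq \beta$, and zero otherwise. This section and the next extend to any fixed number of labels, with the same proofs and in polynomial time, by using one variable per label.

\section{Frequency-Based Decisions} \label{freq}
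Call a game \emph{frequency-based}, with \emph{bin} $U \subseteq [n]$, if $v(S) = F(a,b)$, where $(a,b)$ are the counts of $S \cap U$ and $F$ is any given table of numbers. Examples outside $U$ have value zero, so let $i \in U$. Then $\Delta_i v(S)$ equals
$$ \Delta_i F(a,b) = F\bigl(a + I(y_i = y),\, b + I(y_i \neq y)\bigr) - F(a,b), $$
and we need only the distribution of the counts of $S \cap U$.

\subsection{Shapley Values}
\begin{theorem} \label{freq_shapley}
Let $U \setminus \{i\}$ have counts $(\alpha,\beta)$. The Shapley value of example $i$ is
$$ \sum_{a,b} q_{\alpha,\beta}(a,b) \, \Delta_i F(a,b), $$
which can be computed in $O(n^2)$ time.
\end{theorem}

\begin{proof}
The ordering induced on $U$ is uniform, so the counts have distribution \eqref{single}.
\end{proof}

\subsection{Owen Values}
\begin{theorem} \label{freq_owen}
Let $p(a,b)$ be the coefficients of \eqref{gf} for the sets $C_1 \cap U, \ldots, C_m \cap U$, and let $(C_m \cap U) \setminus \{i\}$ have counts $(\alpha,\beta)$. The Owen value of example $i$ is
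$$ \sum_{a,b,a',b'} p(a,b) \, q_{\alpha,\beta}(a',b') \, \Delta_i F(a+a', b+b'), $$
which can be computed in $O(n^4)$ time.
\end{theorem}

\begin{proof}
The counts are a sum of two independent parts. The part from earlier coalitions has distribution $p$, and the part from earlier members of $C_m$ has distribution $q_{\alpha,\beta}$. The sum has $O(n^4)$ terms, and Lemma \ref{count} computes $p$ within that time, since $m \leq n$.
\end{proof}

These are the formulas of \cite[Section 4]{bax}, apart from two misprints there.\footnote{The inverted binomial coefficient in the Owen formula there should have lower index $a'+b'$. In the recurrence for $p$, and in its nearest-neighbor counterpart, the first numerator should be $s$ rather than $s+1$. As printed, the probabilities $p$ sum to $3/2$ after one step.}

\section{Nearest-Neighbor Votes} \label{knn}
Let $k = 2r-1$, and number the examples from nearest to farthest from $x$, with ties broken in a fixed way. If $|S| \geq k$, then the $k$ lowest-numbered members of $S$ vote, and $v(S)$ is $v_c$ if their majority label is $y$ and $v_w$ if it is not. If $|S| < k$, then there is no decision and $v(S) = v_0$. The three payoffs are arbitrary. Assume $n \geq k$, since otherwise all values are zero.

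Let $u_j$ be the payoff for predicting $y_j$: it is $v_c$ if $y_j = y$ and $v_w$ otherwise. For $0 \leq j \leq n$, define
$$ d_j(S) = I\bigl(\text{some label occurs at least $r$ times in $S \cap [j]$}\bigr), $$
so that $d_0 = 0$. For $S$ with counts $(a,b)$, define
$$ e(S) = I(a+b < k) \, \bigl[ v_0 - v_c I(a \geq r) - v_w I(b \geq r) \bigr]. $$
These games are frequency-based: $d_j$ has bin $[j]$, and $e$ has bin $[n]$.

\begin{lemma} \label{reduce}
The nearest-neighbor game is
\begin{equation} \label{identity}
v = e + \sum_{j=1}^{n} u_j \, (d_j - d_{j-1}).
\end{equation}
\end{lemma}

\begin{proof}
Read the members of $S$ from nearest to farthest. The sequence $d_0(S), d_1(S), \ldots$ rises from $0$ to $1$ at the example $j$ with which a label first reaches $r$ occurrences, and it changes nowhere else. That label is $y_j$. So the sum is the payoff for the first label to reach $r$, or zero if neither does.

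If $|S| \geq k$, then $e(S) = 0$. Among the first $2r-1$ members, the majority label reaches $r$ and the other does not, so the sum is $v(S)$. If $|S| < k$, then at most one label reaches $r$. So the sum is $v_c I(a \geq r) + v_w I(b \geq r)$, and adding $e(S)$ gives $v_0$.
\end{proof}

\begin{theorem} \label{main}
Shapley and Owen values for the $k$-nearest-neighbor vote can be computed in time polynomial in $n$, with a bound that is independent of $k$ and $m$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{freq_shapley} or \ref{freq_owen} to each of $d_1, \ldots, d_n$ and $e$, and combine the results by \eqref{identity}.
\end{proof}

This completes the proof of polynomial time in all four cases.

As an illustration, take $n=4$ and $k=3$, let only examples 1 and 4 have label $y$, and let $v_c = 1$ and $v_w = v_0 = 0$. Then $v = d_4 - d_3 + e$. The game $d_4$ asks for either pair of like labels, $d_3$ asks for the pair $\{2,3\}$, and $e(S) = -I(S = \{1,4\})$. So the Shapley values are
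$$ \tfrac{1}{4}(1,1,1,1) - \tfrac{1}{2}(0,1,1,0) + \tfrac{1}{12}(-1,1,1,-1) = \tfrac{1}{6}(1,-1,-1,1). $$

\subsection{Shapley Values in Linear Time}
To obtain Bax's formulas, fix $i$ and apply $\Delta_i$ to \eqref{identity}. Adding a constant to all three payoffs does not affect $\Delta_i v$, so we may take $u_i = 0$. Then the terms with $y_j = y_i$ vanish, and in each remaining term, adding $i$ to $S$ affects just one inequality:
\begin{itemize}
\item The bracket in $e$ no longer involves the count of label $y_i$. So $e$ changes only when $|S| = k-1$. The change is minus the bracket, which is $v(S \cup \{i\}) - v_0$, since $y_i$ loses the vote exactly when the other label occurs at least $r$ times in $S$.
\item For $y_j \neq y_i$, the game $d_j - d_{j-1}$ indicates that $j \in S$ and that $S \cap [j-1]$ has exactly $r-1$ examples with label $y_j$ and fewer than $r$ with label $y_i$. It changes, by $-1$, exactly when $i < j$ and the following event holds:
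$$ E_j: \quad j \in S \text{ and } S \cap [j-1] \text{ has counts } (r-1,r-1). $$
\end{itemize}
Written with differences of payoffs, so that it holds for any $u_i$, the result is
\begin{equation} \label{marginal}
\Delta_i v(S) = I(|S| = k-1) \bigl( v(S \cup \{i\}) - v_0 \bigr) + \sum_{j > i} (u_i - u_j) \, I(E_j).
\end{equation}
These are the two cases of \cite{bax}, creating a vote and changing one. If $S$ has counts $(a, k-1-a)$, then $v(S \cup \{i\})$ is $v_c$ when $a + I(y_i = y) \geq r$ and $v_w$ otherwise. Call this number $w_i(a)$.

\begin{theorem} \label{knn_shapley}
Let $[n] \setminus \{i\}$ have counts $(\alpha,\beta)$, and let $[j-1] \setminus \{i\}$ have counts $(\alpha_j,\beta_j)$. The Shapley value of example $i$ is
$$ \sum_{a+b=k-1} q_{\alpha,\beta}(a,b) \bigl(w_i(a) - v_0\bigr) + \sum_{j > \max(i,k)} \frac{u_i - u_j}{j} \binom{j-1}{k}^{-1} \binom{\alpha_j}{r-1} \binom{\beta_j}{r-1}. $$
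All $n$ values can be computed in $O(n)$ time after sorting, hence in $O(n \log n)$ time in all.
\end{theorem}

\begin{proof}
Take expectations in \eqref{marginal}. The first sum comes from \eqref{single}. The event $E_j$ says that the predecessors of $i$ within $[j]$ form one of $\binom{\alpha_j}{r-1} \binom{\beta_j}{r-1}$ sets of size $k$. This requires $j > k$, and each such set has probability $\frac{1}{j} \binom{j-1}{k}^{-1}$.

With factorials and the counts of each $[j]$ tabulated, every term takes constant time. Each term depends on $i$ only through $y_i$. So for each of the two labels, compute the first sum once, and accumulate the second from $j = n$ downward.
\end{proof}

\subsection{Owen Values in Explicit Form}
The event $E_j$ is a condition on label counts in bin $[j]$ if we give example $j$ a third label of its own, with variable $Z$. With that labeling, and for $j > i$, let $P_j$ be the polynomial \eqref{gf} for the sets $C_1 \cap [j], \ldots, C_m \cap [j]$. Let $Q_j$ be the polynomial \eqref{gf} for the single members of $C_m \cap [j]$, with $\{i\}$ as $T_s$.

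\begin{theorem} \label{knn_owen}
Let $p$, $\alpha$, and $\beta$ be as in Theorem \ref{freq_owen}, with $U = [n]$. The Owen value of example $i$ is
$$ \sum_{a+b+a'+b'=k-1} p(a,b) \, q_{\alpha,\beta}(a',b') \bigl(w_i(a+a') - v_0\bigr) + \sum_{j>i} (u_i - u_j) \, [X^{r-1} Y^{r-1} Z] \, P_j Q_j. $$
\end{theorem}

\begin{proof}
Take expectations in \eqref{marginal}, splitting the counts into two independent parts as in the proof of Theorem \ref{freq_owen}.
\end{proof}

In the notation of \cite{bax}, the sums in Theorem \ref{knn_shapley} are $f_i$ and $g_i$, and those in Theorem \ref{knn_owen} are $\hat{f}_{m,i}$ and $\hat{g}_{m,i}$. The two parts of $\hat{g}_{m,i}$ there correspond to $Z$ occurring in $P_j$ (when $j \notin C_m$) or in $Q_j$ (when $j \in C_m$).

\section{Discussion} \label{discussion}
Identity \eqref{identity} holds for each set $S$ and makes no reference to orderings. So it reduces nearest neighbors to bins for every payment rule that is linear in the game, including the Banzhaf value studied in \cite{zhang}. A different treatment of sets with fewer than $k$ examples, such as letting all their members vote, alters only $e$, provided that it depends only on label counts.

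The proof does use two labels and equal votes, as Bax's nearest-neighbor results do. With three labels, a plurality can win without reaching $r$ votes, and with weights, the total needed to win depends on who votes. We leave open whether those classifiers have an equally short reduction to bins.

\begin{thebibliography}{99}

\bibitem{alonso}
J.~M. Alonso-Meijide and C.~Bowles.
Generating functions for coalitional power indices: An application to the IMF.
\emph{Annals of Operations Research}, 137(1):21--44, 2005.

\bibitem{bax}
E.~Bax.
Computing a data dividend.
arXiv:1905.01805, 2019.

\bibitem{fukunaga}
K.~Fukunaga.
\emph{Introduction to Statistical Pattern Recognition}, second edition.
Academic Press, 1990.

\bibitem{jia}
R.~Jia, D.~Dao, B.~Wang, F.~A. Hubis, N.~M. G\"urel, B.~Li, C.~Zhang, C.~J. Spanos, and D.~Song.
Efficient task-specific data valuation for nearest neighbor algorithms.
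arXiv:1908.08619, 2019.

\bibitem{airport}
S.~C. Littlechild and G.~Owen.
A simple expression for the Shapley value in a special case.
\emph{Management Science}, 20(3):370--372, 1973.

\bibitem{lyu}
Z.~Lyu and L.~Peng.
Exact and certified Data Shapley for weighted nearest neighbor regression.
arXiv:2607.11956, 2026.

\bibitem{mann}
I.~Mann and L.~S. Shapley.
Values of large games, VI: Evaluating the electoral college exactly.
RAND memorandum RM-3158, 1962.

\bibitem{owen}
G.~Owen.
Values of games with a priori unions.
In \emph{Mathematical Economics and Game Theory}, pages 76--88. Springer, 1977.

\bibitem{sarpe}
I.~Sarpe, T.~Georgakopoulos, and A.~Gionis.
Exact power indices for plurality-voting ensembles.
arXiv:2610.17980, 2026.

\bibitem{shapley}
L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

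\bibitem{wang}
J.~T. Wang, P.~Mittal, and R.~Jia.
Efficient Data Shapley for weighted nearest neighbor algorithms.
arXiv:2401.11103, 2024.

\bibitem{zhang}
G.~Zhang, L.~Oettershagen, L.~Wang, and A.~Gionis.
Efficient Banzhaf-based data valuation for $k$-nearest neighbors classification.
arXiv:2605.21033, 2026.

\end{thebibliography}

\end{document}
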